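# Necessary and Sufficient Local Coherence Conditions for Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Principal Component Pursuit (PCP) when each entry of a low-rank matrix receives a random-sign error with its own probability. Zhang, Zhou and Liang proved that PCP succeeds if every entry is clean with a probability that exceeds a function of its local coherence. We show that their two coherence parameters come from particular choices of a projection and a subgradient, and that both choices can be optimized. The resulting entrywise condition is sufficient for recovery. For every matrix and every array of error probabilities, it is also necessary for recovery with a constant margin, up to a factor of order $\sqrt{\log n}$. A companion criterion needs no margin and is tight up to absolute constants. The gain over the earlier condition can be polynomial in $n$. The new condition covers matrices whose coherence has the largest possible order, and it allows most entries to be corrupted with probability one. For cluster matrices whose clean entries follow expander graphs, we determine the threshold explicitly up to constants.

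## 1 Introduction

In robust Principal Component Analysis (PCA), one observes an $n\times n$ matrix $M=L+S$ and wishes to separate the low-rank part $L$ from the errors $S$. The standard convex method [2, 3] is

$$\text{PCP:}\qquad \underset{X}{\text{minimize}}\quad \Phi(X):=\|X\|_*+\lambda\|M-X\|_1. \tag{1}$$

Let $L=U\Sigma V^*$ be a compact SVD of rank $r$, and put $a_i=\|U^*e_i\|$ and $b_j=\|V^*e_j\|$. Zhang, Zhou and Liang [1] introduced the local coherence parameters

$$\mu_{0ij}=\frac{n}{2r}(a_i^2+b_j^2),\qquad \mu_{1ij}=\frac{n^2}{r}[UV^*]_{ij}^2,\qquad \mu_{ij}=\max\{\mu_{0ij},\mu_{1ij}\}.$$

Suppose that the entries receive random-sign errors independently, with probabilities $\rho_{ij}$. The main theorem of [1] states that PCP recovers $L$ with high probability if

$$1-\rho_{ij}\ge \max\Big\{C\sqrt{\frac{\mu_{ij}r}{n}}\,\log n,\ \frac1{n^3}\Big\}\qquad\text{for all } i,j. \tag{2}$$

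Condition (2) fails as soon as one entry is too coherent or is always corrupted. Yet an entry of a low-rank matrix can often be inferred from other entries. This paper asks which pairs $(L,\rho)$ PCP can actually handle.

Our starting point is that $\mu_{0ij}$ describes the *orthogonal* projection onto the tangent space at $L$, while $\mu_{1ij}$ describes *one* subgradient $UV^*$ of the nuclear norm. Other choices move the requirement from one entry to another. We prove that this freedom accounts for essentially all the slack in (2).

**Our Contribution.** The characterizations below hold for every $L$ and every $\rho\in[0,1]^{n\times n}$.

- We give a generalized local coherence condition that guarantees recovery (Theorem 1), and a converse of the same form (Theorem 2). Together they characterize recovery with a constant margin up to a factor $O(\sqrt{\log n})$.
- We give a less explicit criterion that characterizes recovery up to absolute constants, without a margin (Theorem 3).
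- We derive explicit conditions that are polynomially weaker than (2). For example, PCP tolerates 99% corruption on certain rank-one matrices with $\max\mu_{1ij}\asymp n^2$, whereas (2) requires $\max\mu_{1ij}\lesssim n/\log^2n$.
- For cluster matrices with arbitrary cluster sizes and expander patterns of clean entries, we obtain matching explicit upper and lower bounds (Theorem 4).

The main new step is the converse. It turns the dual certificates of individual error patterns, which depend nonlinearly on the errors, into a single deterministic linear operator.

**Related Work.** Uniformly distributed errors were treated in [2], and dense random-sign errors in [4, 5]; see also [6]. These guarantees bound $UV^*$ entrywise. Chen [7] used the planted clique problem to argue that such a bound cannot simply be dropped in the worst case. Our results are consistent with this, and identify what PCP needs in its place for each given matrix.

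For matrix completion, leverage-based sampling was analyzed in [8] and combined with corruptions in [9]. The optimal order of the sample size was recently obtained for uniform sampling [10, 11] and for leverage-based sampling [12]. Deterministic observation patterns were studied in [13, 14]. In those works the algorithm knows the observation pattern, whereas PCP is not told where the clean entries lie. McCoy and Tropp [15] found sharp thresholds for convex demixing when one component is randomly rotated, which removes the dependence on coherence. We know of no earlier converse for PCP that applies to every matrix and every array of error probabilities.

Two of our tools come from other settings. Symmetrization and contraction are standard for estimation with Lipschitz losses, including nuclear norm penalties [16, 17]; here they replace the golfing scheme used in [1]. The linearization in the converse is a conditioned form of the Rademacher projection from Banach space theory [18].

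## 2 Main Result

### 2.1 Problem Statement

Fix $n\ge3$ and a real matrix $L$ of rank $r\ge1$. Write $p_{ij}=1-\rho_{ij}$. In the *random sign model*, the entries of $s=\operatorname{sgn}(S)$ are independent, with

$$\mathbb P(s_{ij}=0)=p_{ij},\qquad \mathbb P(s_{ij}=1)=\mathbb P(s_{ij}=-1)=\rho_{ij}/2.$$

The magnitudes of the errors are arbitrary and may depend on $s$.

Let $T=\{UX^*+X'V^*: X,X'\in\mathbb R^{n\times r}\}$, with orthogonal projection $\mathcal P_T$. Thus $W\in T^\perp$ if and only if $U^*W=0$ and $WV=0$. For $\theta\in[0,1]$, define

$$\mathcal Y_\theta=\{UV^*+W:\ W\in T^\perp,\ \|W\|\le1-\theta\}.$$

The set $\mathcal Y_0$ is the subdifferential of the nuclear norm at $L$ [21].

We say that PCP *recovers* $L$ if $L$ is the unique minimizer of (1). We say that $L$ has *margin* $\theta$ if

$$\Phi(L+H)-\Phi(L)\ge\theta\|\mathcal P_{T^\perp}H\|_*\qquad\text{for all }H. \tag{3}$$

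Margin $0$ means just that $L$ is a minimizer. The dual certificate of [1] yields a constant margin.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the Frobenius-to-Frobenius norm of an operator on matrices. The matrix $\varepsilon$ has independent uniform $\pm1$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability at least $1-n^{-10}$.

### 2.2 Main Theorems

**Definition 1.** A *routing* is a linear operator $\mathcal A$ on $\mathbb R^{n\times n}$ with $\mathcal P_T\mathcal A=\mathcal P_T$. Equivalently, $\mathcal B:=\mathcal I-\mathcal A$ takes values in $T^\perp$. The *local coherence* of the routing is

$$\nu_{ij}=\|\mathcal A^*(e_ie_j^*)\|_F=\big(\mathbb E[\mathcal A\varepsilon]_{ij}^2\big)^{1/2}.$$

Its spectral parameters are

$$\sigma^2=\max\big\{\|\mathbb E(\mathcal B\varepsilon)(\mathcal B\varepsilon)^*\|,\ \|\mathbb E(\mathcal B\varepsilon)^*(\mathcal B\varepsilon)\|\big\},$$

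$$\tau=\min\big\{\sigma\sqrt{\log n},\ \sigma+\|\mathcal B\|\log^{3/2}n\big\}.$$

A routing replaces an error matrix by another matrix with the same component in $T$. The number $\nu_{ij}$ is the typical load that this places on entry $(i,j)$.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\theta\in(0,1]$ and $\lambda>0$. Suppose that some $Y\in\mathcal Y_\theta$ and some routing satisfy*

$$\lambda\tau\le\frac{\theta}{C_0},\qquad 1-\rho_{ij}\ge\max\Big\{C_0\nu_{ij}\sqrt{\log n},\ \frac{2|Y_{ij}|}{\lambda}\Big\}\quad\text{for all }i,j. \tag{4}$$

*Then, with high probability, PCP recovers $L$ with margin $\theta/2$.*

To compare with [1], take $\mathcal A=\mathcal P_T$, $Y=UV^*$ and $\theta=1$. Then $\nu_{ij}^2\le2\mu_{0ij}r/n$, and $\tau\le C\sqrt n$ by Lemma 3 below. For large $n$ and the value $\lambda=1/(32\sqrt{n\log n})$ used in [1], condition (4) holds once $1-\rho_{ij}\ge C\sqrt{\mu_{ij}r\log n/n}$. Hence this single choice already implies the main theorem of [1].

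The next theorem shows that suitable choices exist whenever PCP works.

**Theorem 2.** *Let $\theta\in[0,1]$ and $\lambda>0$. Suppose that $L$ has margin $\theta$ with probability at least $9/10$. Then some $Y\in\mathcal Y_\theta$ and some routing satisfy*

$$\lambda\sigma\le3,\qquad 1-\rho_{ij}\ge\max\Big\{\frac{\nu_{ij}}{30},\ \frac{|Y_{ij}|}{10\lambda}\Big\}\quad\text{for all }i,j. \tag{5}$$

For fixed $\lambda$, condition (5) is a deterministic semidefinite feasibility problem of polynomial size in $(Y,\mathcal A)$. We can eliminate $\lambda$ by defining the *coherence index*

$$\Xi_\theta(L,p)=\inf\big\{t>0:\ \text{some }Y\in\mathcal Y_\theta\text{ and some routing satisfy }\nu_{ij}+\sigma|Y_{ij}|\le t\,p_{ij}\text{ for all }i,j\big\}.$$

**Corollary 1.** *If $\Xi_\theta<\theta/(2C_0\sqrt{\log n})$, then for some $\lambda$, PCP recovers $L$ with margin $\theta/2$ with high probability. If $\Xi_\theta>60$, then for every $\lambda$, the probability that $L$ has margin $\theta$ is less than $9/10$.*

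Neither threshold can be improved in its dependence on $n$. For the all-ones matrix and $p_{ij}=c\sqrt{\log n/n}$ with $c$ small, we have $\Xi_1=O(1/\sqrt{\log n})$, but Theorem 4(b) rules out recovery with high probability. For $L=I$ and $p_{ij}=1$, we have $\Xi_1=1$, and PCP succeeds for every $\lambda>1$.

A less explicit quantity removes both the logarithmic gap and the margin. Define the compact convex set

$$K_\theta(p,\lambda)=\lambda^{-1}\mathcal Y_\theta+\{Z:\ |Z_{ij}|\le p_{ij}\text{ for all }i,j\}.$$

For such a set $K$, let $\|X\|_K=\inf\{t>0: X\in tK\text{ and }-X\in tK\}$, with $\inf\emptyset=\infty$. Put

$$w(L,p)=\inf_{\lambda>0}\ \mathbb E\|\varepsilon\|_{K_0(p,\lambda)}.$$

Since $K_0(tp,\lambda/t)=tK_0(p,\lambda)$, we have $w(L,tp)=w(L,p)/t$.

**Theorem 3.** *Let $\pi(L,p)$ be the supremum over $\lambda$ of the probability that PCP recovers $L$. Then $\pi(L,p)\ge1-4w(L,p)$. If $w(L,p)>35$, then $\pi(L,p)\le9/10$.*

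Thus, along any family of clean probabilities $tp$, success with probability above $9/10$ is impossible for $t<w(L,p)/35$ and is achieved for $t>40\,w(L,p)$.

The converses concern PCP, not arbitrary algorithms. Since they determine $p$ only up to a factor, they are informative mainly when errors are dense.

**Remark 1.** Theorem 1 also holds for fixed signs and $\rho_{ij}\le1/2$, with $1-2\rho_{ij}$ in place of $1-\rho_{ij}$; see Appendix A.

### 2.3 Explicit Conditions

For $J\subseteq[n]$, let $U_J$ be the submatrix formed by the rows of $U$ in $J$.

**Corollary 2.** *PCP with $\lambda=c/\sqrt n$ recovers $L$ with high probability under either of the following conditions.*

*(a) For some $Y\in\mathcal Y_{1/2}$ and all $i,j$,*

$$p_{ij}\ge C\big[(a_i+b_j)\sqrt{\log n}+\sqrt n\,|Y_{ij}|\big].$$

*(b) There are sets $J_1,J_2$ with $\|U_{J_1}\|^2\le1/3$ and $\|V_{J_2}\|^2\le1/3$ such that, for all $i,j$,*

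$$p_{ij}\ge C\big[(\bar a_i+\bar b_j)\sqrt{\log n}+\sqrt n\,(a_i\bar b_j+\bar a_ib_j)\big],$$

*where $\bar a_i=a_i\mathbf 1_{\{i\notin J_1\}}$ and $\bar b_j=b_j\mathbf 1_{\{j\notin J_2\}}$.*

Part (b) asks nothing of the block $J_1\times J_2$. This block may contain the most coherent entries of $L$ and may be corrupted completely.

**Corollary 3.** *Suppose that, for some $\lambda$, $L$ minimizes (1) with probability at least $9/10$. Then*

$$\sum_jp_{ij}b_j\ge\frac r{30}\quad\text{for all }i,\qquad \sum_ip_{ij}a_i\ge\frac r{30}\quad\text{for all }j.$$

*If also $\max p_{ij}\le1/60$, then some $Y\in\mathcal Y_0$ satisfies $\sqrt n\,|Y_{ij}|\le60p_{ij}$ for all $i,j$.*

Since $\sum_i a_i^2=\sum_j b_j^2=r$, the leverage scores must be respected on average in every row and column, although they need not be respected at every entry.

**Example 1 (highly coherent matrices).** Let $L=uu^*$ with $\|u\|=1$. Suppose that $k\le n/2$ coordinates of $u$ equal $1/\sqrt{4k}$ and that the remaining coordinates are equal to each other. Then $\max\mu_{1ij}\ge n^2/(16k^2)$, so (2) cannot hold unless $k\gtrsim\sqrt n\log n$.

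Apply Corollary 2(b) with $J_1=J_2$ equal to the set of these $k$ coordinates. A uniform clean probability

$$p\ge C\big(k^{-1/2}+\sqrt{\log n/n}\big)$$

suffices. For $k\asymp\sqrt n$, this allows $p\asymp n^{-1/4}$. For a large constant $k$, it allows $p=0.01$ when $n$ is large, although $\max\mu_{0ij}\asymp n$ and $\max\mu_{1ij}\asymp n^2$.

The term $k^{-1/2}$ is necessary. If $p\le1/60$, the matrix $Y$ in Corollary 3 satisfies $Yu=u$, so $1/\sqrt{4k}\le60p\|u\|_1/\sqrt n\le60p$.

**Example 2 (positive semidefinite matrices).** If $L\succeq0$, then $P=UV^*=UU^*$ has trace $r$. Hence $\max_i\mu_{1ii}\ge r$, and (2) forces $r\lesssim\sqrt n/\log n$. For $r\le n/3$, we may instead use

$$Y=P-\frac r{n-r}(I-P)=\frac n{n-r}\Big(P-\frac rnI\Big)\in\mathcal Y_{1/2}.$$

The same centering appears in the strong incoherence condition of [19].

Take the Gaussian model $L=XX^*$ from the experiments of [1], with $r\ge\log n$. For a fixed unit vector $x$, the variable $x^*Px$ is $\mathrm{Beta}(r/2,(n-r)/2)$. It lies within $C\sqrt{r\log n}/n$ of $r/n$ with probability at least $1-n^{-13}$. Applying this to the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ gives $a_i^2\le Cr/n$ and $|Y_{ij}|\le C\sqrt{r\log n}/n$ with high probability. By Corollary 2(a), $p\ge C\sqrt{r\log n/n}$ suffices. This permits ranks of order $n/\log n$.

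### 2.4 Implication for Cluster Matrices

Partition $[n]$ into clusters of sizes $n_1,\dots,n_r$. Let $L_{ij}=1$ if $i$ and $j$ share a cluster, and $L_{ij}=0$ otherwise. The errors still follow the random sign model.

Let $u_k\in\mathbb R^{n_k}$ have all entries equal to $n_k^{-1/2}$. Assume that block $(k,l)$ of $p$ equals $d_{kl}Q^{kl}$, where $Q^{kl}$ is entrywise nonnegative and

$$Q^{kl}u_l=u_k,\qquad (Q^{kl})^*u_k=u_l,\qquad \|Q^{kl}-u_ku_l^*\|\le\tfrac12. \tag{6}$$

This includes constant blocks and normalized adjacency matrices of biregular expanders. The number $d_{kl}$ is the geometric mean of the expected numbers of clean entries in a row and in a column of the block.

**Theorem 4.** *(a) PCP with $\lambda=c/\sqrt n$ recovers $L$ with high probability if*

$$d_{kl}\ge C\sqrt{\max\{n_k,n_l\}\log n}\quad\text{and}\quad d_{kk}\ge C\sqrt n\qquad\text{for all }k,l. \tag{7}$$

*(b) Suppose that $n$ exceeds an absolute constant and $\max p_{ij}\le1/60$. If PCP with some $\lambda$ recovers $L$ with high probability, then (7) holds with a smaller positive absolute constant.*

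The scale $\sqrt n$ is familiar from convex relaxations of planted clique [20]. Theorem 4 shows that, given expansion, only the expected degrees matter. For one cluster, all but $O(\sqrt{n\log n})$ entries of each row may be corrupted with probability one.

## 3 Proofs of Theorems 1–3

We first compare PCP with the event $\pm\varepsilon\in K_\theta$, in both directions. We then pass between this event and routings.

### 3.1 Key Properties

Put $\varphi(0,x)=|x|$ and $\varphi(\pm1,x)=\mp x$, and define

$$g_\theta(H)=\langle UV^*,H\rangle+(1-\theta)\|\mathcal P_{T^\perp}H\|_*,\qquad F_\theta(H)=\lambda^{-1}g_\theta(H)+\sum_{i,j}\varphi(s_{ij},H_{ij}).$$

The function $g_\theta$ is the support function of $\mathcal Y_\theta$. Therefore

$$\mathbb EF_\theta(H)=\lambda^{-1}g_\theta(H)+\sum_{i,j}p_{ij}|H_{ij}|=\max_{X\in K_\theta(p,\lambda)}\langle X,H\rangle. \tag{8}$$

The following lemmas are proved in Appendix C.

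**Lemma 1.** *$L$ has margin $\theta$ if and only if $F_\theta(H)\ge0$ for all $H$. If $F_\theta(H)>0$ for all $H\ne0$, then PCP also recovers $L$.*

**Lemma 2.** *For every bounded set $\mathcal H$ of matrices and every $q\ge1$,*

$$\mathbb E\sup_{H\in\mathcal H}|F_\theta(H)-\mathbb EF_\theta(H)|^q\le4^q\,\mathbb E\sup_{H\in\mathcal H}|\langle\varepsilon,H\rangle|^q.$$

**Lemma 3.** *Every routing satisfies $\sigma\le\sqrt n\|\mathcal B\|$ and $\tau\le C\sqrt n\|\mathcal B\|$. Moreover, for $q=10\log n$ and an absolute constant $C_1\ge1$,*

$$\Big(\mathbb E\max_{\nu_{ij}>0}\frac{|[\mathcal A\varepsilon]_{ij}|^q}{\nu_{ij}^q}\Big)^{1/q}\le C_1\sqrt{\log n},\qquad \big(\mathbb E\|\mathcal B\varepsilon\|^q\big)^{1/q}\le C_1\tau.$$

### 3.2 Recovery Conditions

**Proposition 1.** *Let $K=K_\theta(p,\lambda)$ and $q\ge1$. PCP recovers $L$ with margin $\theta$ with probability at least $1-\mathbb E(4\|\varepsilon\|_K)^q$.*

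*Proof.* We may assume that the expectation is finite. Then a multiple of the convex set $K\cap(-K)$ contains all sign matrices, so $K$ is a neighborhood of $0$. By (8), $h:=\mathbb EF_\theta$ is positive away from $0$, and the set $\mathcal H=\{H:h(H)\le1\}$ is bounded. Also, $|\langle X,H\rangle|\le\|X\|_K$ for all $X$ and all $H\in\mathcal H$.

Let $D=\sup_{\mathcal H}|F_\theta-h|$. Lemma 2 and Markov's inequality give $\mathbb P(D\ge1)\le\mathbb E(4\|\varepsilon\|_K)^q$. If $D<1$, positive homogeneity gives

$$F_\theta(H)\ge(1-D)h(H)>0\qquad\text{for all }H\neq0.$$

Lemma 1 completes the proof. ∎

**Proposition 2.** *Let $K'=K_\theta(10p,\lambda)$. If $L$ has margin $\theta$ with probability at least $9/10$, then*

$$\mathbb P(\varepsilon\in K'\text{ and }-\varepsilon\in K')\ge3/4.$$

*Proof.* By Lemma 1, the margin event depends only on $s$. We may realize $s_{ij}=(1-\delta_{ij})\varepsilon_{ij}$, where the $\delta_{ij}$ are independent Bernoulli$(p_{ij})$ variables, independent of $\varepsilon$. Then

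$$\varphi(s_{ij},x)\le-\varepsilon_{ij}x+2\delta_{ij}|x|. \tag{9}$$

Fix a value $\varepsilon\notin K'$. Strict separation gives a matrix $H$, depending only on $\varepsilon$, such that

$$\langle\varepsilon,H\rangle>\lambda^{-1}g_\theta(H)+10\sum_{i,j}p_{ij}|H_{ij}|.$$

Together with (9), this yields

$$F_\theta(H)<2\sum_{i,j}\delta_{ij}|H_{ij}|-10\sum_{i,j}p_{ij}|H_{ij}|.$$

By Markov's inequality, the right side is nonpositive with probability at least $4/5$ over $\delta$. In that case $L$ does not have margin $\theta$. Hence $\frac45\mathbb P(\varepsilon\notin K')\le\frac1{10}$, that is, $\mathbb P(\varepsilon\notin K')\le\frac18$. The same bound holds for $-\varepsilon$. ∎

### 3.3 From a Routing to Recovery: Proof of Theorem 1

Let $K=K_{\theta/2}(p,\lambda)$. Suppose that $W\in T^\perp$, $\|W\|\le\theta/(2\lambda)$, and $|Z_{ij}|\le p_{ij}/2$ for all $i,j$. By (4),

$$W+Z=\lambda^{-1}(Y+\lambda W)+(Z-\lambda^{-1}Y)\in K,$$

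and likewise $-W-Z\in K$.

Apply this to multiples of the decomposition $\varepsilon=\mathcal B\varepsilon+\mathcal A\varepsilon$. The entry $[\mathcal A\varepsilon]_{ij}$ vanishes when $\nu_{ij}=0$, and $p_{ij}>0$ otherwise. We obtain

$$\|\varepsilon\|_K\le2\max_{\nu_{ij}>0}\frac{|[\mathcal A\varepsilon]_{ij}|}{p_{ij}}+\frac{2\lambda}\theta\|\mathcal B\varepsilon\|.$$

For $q=10\log n$, Lemma 3 and (4) give $(\mathbb E\|\varepsilon\|_K^q)^{1/q}\le4C_1/C_0$. Take $C_0=16eC_1$. Proposition 1 bounds the failure probability by $e^{-q}=n^{-10}$. ∎

### 3.4 Construction of a Routing: Proof of Theorem 2

Let $\mathcal E$ be the set of sign matrices in $K'\cap(-K')$. It is symmetric, and it has probability at least $3/4$ by Proposition 2. For each $\varepsilon\in\mathcal E$, fix a decomposition

$$\varepsilon=\lambda^{-1}Y(\varepsilon)+Z(\varepsilon),\qquad Y(\varepsilon)\in\mathcal Y_\theta,\qquad |Z_{ij}(\varepsilon)|\le10p_{ij}. \tag{10}$$

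*The subgradient.* Put $Y=\mathbb E[Y(\varepsilon)\mid\mathcal E]$, which lies in $\mathcal Y_\theta$ by convexity. Since $\mathbb E[\varepsilon\mid\mathcal E]=0$, averaging (10) gives $|Y_{ij}|\le10\lambda p_{ij}$.

*Odd parts.* On $\mathcal E$, define

$$W^\circ=\tfrac12\big(Y(\varepsilon)-Y(-\varepsilon)\big),\qquad Z^\circ=\tfrac12\big(Z(\varepsilon)-Z(-\varepsilon)\big),$$

and set both to zero outside $\mathcal E$. Then

$$\mathbf 1_{\mathcal E}\,\varepsilon=\lambda^{-1}W^\circ+Z^\circ,\qquad W^\circ\in T^\perp,\qquad\|W^\circ\|\le1,\qquad|Z^\circ_{ij}|\le10p_{ij}. \tag{11}$$

*Linearization.* Define the self-adjoint operator $\mathcal GX=\mathbb E[\mathbf 1_{\mathcal E}\langle\varepsilon,X\rangle\varepsilon]$. If $\|X\|_F=1$, then $\mathbb E\langle\varepsilon,X\rangle^2=1$ and $\mathbb E\langle\varepsilon,X\rangle^4\le3$. By Cauchy–Schwarz,

$$\langle X,\mathcal GX\rangle\ge1-\sqrt{3\,\mathbb P(\mathcal E^c)}\ge1-\frac{\sqrt3}2>\frac19. \tag{12}$$

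So $\mathcal G$ is invertible. The random matrix $\eta=\mathbf 1_{\mathcal E}\,\mathcal G^{-1}\varepsilon$ satisfies, for every $X$,

$$\mathbb E[\langle\eta,X\rangle\varepsilon]=X,\qquad \mathbb E\langle\eta,X\rangle^2=\langle X,\mathcal G^{-1}X\rangle\le9\|X\|_F^2. \tag{13}$$

The second relation and Cauchy–Schwarz show that, for every real random variable $f$,

$$\|\mathbb E[f\eta]\|_F=\sup_{\|X\|_F=1}\mathbb E[f\langle\eta,X\rangle]\le3(\mathbb Ef^2)^{1/2}. \tag{14}$$

Now set

$$\mathcal AX=\mathbb E[\langle\eta,X\rangle Z^\circ],\qquad\mathcal BX=\lambda^{-1}\mathbb E[\langle\eta,X\rangle W^\circ].$$

By (11) and (13), $\mathcal A+\mathcal B=\mathcal I$ and $\mathcal B$ takes values in $T^\perp$. Thus $\mathcal A$ is a routing.

*Its parameters.* By (14),

$$\nu_{ij}=\|\mathbb E[Z^\circ_{ij}\eta]\|_F\le30p_{ij}.$$

For a unit vector $x$, (14) also gives

$$\mathbb E\|(\mathcal B\varepsilon)x\|^2=\sum_i\|\mathcal B^*(e_ix^*)\|_F^2\le\frac9{\lambda^2}\sum_i\mathbb E(e_i^*W^\circ x)^2=\frac9{\lambda^2}\mathbb E\|W^\circ x\|^2\le\frac9{\lambda^2}.$$

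The same argument bounds $\mathbb E\|(\mathcal B\varepsilon)^*x\|^2$. Hence $\lambda\sigma\le3$. ∎

### 3.5 Proof of Theorem 3

The first assertion is Proposition 1 with $\theta=0$ and $q=1$.

For the second, suppose that PCP succeeds with probability at least $9/10$ for some $\lambda$, and let $K'=K_0(10p,\lambda)$. By (12), the set $K'\cap(-K')$ spans $\mathbb R^{n\times n}$, so $\|\cdot\|_{K'}$ is a norm. Put $m=\mathbb E\|\varepsilon\|_{K'}$.

The sharp Khintchine–Kahane inequality [24] states that a Rademacher sum $R$ in any normed space satisfies $\mathbb E\|R\|^2\le2(\mathbb E\|R\|)^2$. Proposition 2 and Cauchy–Schwarz therefore give

$$m\le1+\big(\mathbb E\|\varepsilon\|_{K'}^2\big)^{1/2}\,\mathbb P(\|\varepsilon\|_{K'}>1)^{1/2}\le1+\frac m{\sqrt2}.$$

Hence $m\le2+\sqrt2$, and $w(L,p)=10\,w(L,10p)\le10m<35$. ∎

## 4 Conclusion

Once the projection and the subgradient that define it are optimized, local coherence characterizes when PCP recovers a matrix with a constant margin, up to a factor $O(\sqrt{\log n})$. The quantity $w(L,p)$ characterizes recovery itself up to constants. Both statements hold for every matrix and every array of error probabilities. We leave open whether a comparably simple semidefinite criterion remains accurate as the margin tends to zero.

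## References

[1] H. Zhang, Y. Zhou, and Y. Liang. Low-rank matrix recovery from local coherence perspective. Presented in part at *NIPS*, 2015.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2), 2011.

[4] A. Ganesh, J. Wright, X. Li, E. J. Candès, and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. In *ISIT*, 2010.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Transactions on Information Theory*, 59(7), 2013.

[6] X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constructive Approximation*, 37(1), 2013.

[7] Y. Chen. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5), 2015.

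[8] Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward. Completing any low-rank matrix, provably. arXiv:1306.2979.

[9] X. Huang, W. Liu, B. Du, and D. Tao. Leveraged matrix completion with noise. arXiv:2011.05885.

[10] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[11] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[12] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

[13] S. Bhojanapalli and P. Jain. Universal matrix completion. In *ICML*, 2014.

[14] Y. Wang. Robust matrix completion with deterministic sampling via convex optimization. arXiv:2410.05412.

[15] M. B. McCoy and J. A. Tropp. Sharp recovery bounds for convex demixing, with applications. arXiv:1205.1580.

[16] A. Elsener and S. van de Geer. Robust low-rank matrix estimation. *Annals of Statistics*, 46, 2018.

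[17] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics*, 47, 2019.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[19] E. J. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56(5), 2010.

[20] B. P. W. Ames and S. A. Vavasis. Nuclear norm minimization for the planted clique and biclique problems. *Mathematical Programming*, 129, 2011.

[21] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 170, 1992.

[22] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

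[24] R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109, 1994.

[25] J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theoretical Computer Science*, 412, 2011.

# Supplementary Materials

## A Proofs of the Corollaries and Remark 1

### A.1 Proof of Corollary 1

For the first assertion, take $Y$ and a routing that are feasible for some $t<\theta/(2C_0\sqrt{\log n})$. We have $\sigma>0$, since otherwise $\mathcal A=\mathcal I$, $\nu_{ij}=1$ and $t\ge1$. The choice $\lambda=\theta/(C_0\sigma\sqrt{\log n})$ then satisfies (4).

For the second assertion, (5) implies $\nu_{ij}+\sigma|Y_{ij}|\le60p_{ij}$. ∎

### A.2 Proof of Corollary 2

For (a), take $\mathcal A=\mathcal P_T$. Then $\nu_{ij}\le a_i+b_j$ and $\tau\le C\sqrt n$, so Theorem 1 applies.

For (b), let $U_0$ be $U$ with the rows in $J_1$ set to zero. Then $\frac23I\preceq U_0^*U_0\preceq I$. The matrix $\tilde U=U_0(U_0^*U_0)^{-1}$ satisfies

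$$U^*\tilde U=I,\qquad\|\tilde U\|^2\le\tfrac32,\qquad\|\tilde U^*e_i\|\le\tfrac32\bar a_i,\qquad\|\tilde U-U\|^2=\|(U_0^*U_0)^{-1}-I\|\le\tfrac12.$$

Define $\tilde V$ in the same way from $J_2$, and put

$$Y=UV^*-(U-\tilde U)(V-\tilde V)^*=U\tilde V^*+\tilde UV^*-\tilde U\tilde V^*.$$

The columns of $U-\tilde U$ are orthogonal to those of $U$, and similarly for $V$. Hence $Y\in\mathcal Y_{1/2}$. The second expression gives $|Y_{ij}|\le4(a_i\bar b_j+\bar a_ib_j)$.

Next let $\mathcal BX=(I-\tilde UU^*)X(I-V\tilde V^*)$. This operator takes values in $T^\perp$. Both outer factors have norm at most $3$, so $\|\mathcal B\|\le9$ and $\tau\le C\sqrt n$. Finally,

$$\mathcal AX=\tilde UU^*X+(I-\tilde UU^*)XV\tilde V^*$$

gives $\nu_{ij}\le\|\tilde U^*e_i\|+3\|\tilde V^*e_j\|\le5(\bar a_i+\bar b_j)$. Theorem 1 applies. ∎

### A.3 Proof of Corollary 3

Take $Y$ and $\mathcal A$ from Theorem 2 with $\theta=0$. The random matrix $H=e_ie_i^*\varepsilon VV^*$ lies in $T$, is supported on row $i$, and has $\mathbb EH_{ij}^2=b_j^2$. Hence

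$$r=\mathbb E\langle\varepsilon,H\rangle=\mathbb E\langle\mathcal A\varepsilon,H\rangle\le\sum_j\nu_{ij}b_j\le30\sum_jp_{ij}b_j.$$

The column bound is symmetric.

If $\max p_{ij}\le1/60$, then $\nu_{ij}\le1/2$. The triangle inequality in $L^2$ gives

$$n\sigma^2\ge\mathbb E\|\varepsilon-\mathcal A\varepsilon\|_F^2\ge\sum_{i,j}(1-\nu_{ij})^2\ge n^2/4.$$

Thus $\lambda\le3/\sigma\le6/\sqrt n$, and $|Y_{ij}|\le10\lambda p_{ij}\le60p_{ij}/\sqrt n$. ∎

### A.4 Proof of Remark 1

We use the derandomization of [2]. Draw $s'$ from the random sign model with clean probabilities $1-2\rho_{ij}$. Set to zero every entry whose sign differs from the prescribed one. The resulting matrix $s$ follows the fixed sign model.

Since $\varphi(0,x)\ge\varphi(\pm1,x)$, this operation can only increase $F_{\theta/2}$. The proof of Theorem 1 shows that, with high probability, $F_{\theta/2}$ is positive away from zero for $s'$. The same therefore holds for $s$, and Lemma 1 applies. ∎

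## B Proof of Theorem 4

Here $U=V$, and $UV^*$ is block diagonal with blocks $u_ku_k^*$. A matrix $W$ lies in $T^\perp$ if and only if $W^{kl}u_l=0$ and $(W^{kl})^*u_k=0$ for every block.

### B.1 Sufficiency

Let $Y$ be block diagonal with blocks $Q^{kk}$. By (6), $Y\in\mathcal Y_{1/2}$.

We build the routing one block at a time, in the manner of an electrical flow [25]. Fix $(k,l)$, write $Q=Q^{kl}$, and set

$$N=\begin{pmatrix}I&Q\\Q^*&I\end{pmatrix}.$$

By (6), the kernel of $N$ is spanned by $(u_k,-u_l)$, and all other eigenvalues are at least $1/2$. For $X\in\mathbb R^{n_k\times n_l}$, the vector $(Xu_l,X^*u_k)$ is orthogonal to this kernel. Using the pseudoinverse $N^\dagger$, define

$$\begin{pmatrix}\xi\\\zeta\end{pmatrix}=N^\dagger\begin{pmatrix}Xu_l\\X^*u_k\end{pmatrix},\qquad Z=\sqrt{n_k}\operatorname{diag}(\xi)\,Q+\sqrt{n_l}\,Q\operatorname{diag}(\zeta).$$

Then $Zu_l=\xi+Q\zeta=Xu_l$ and $Z^*u_k=Q^*\xi+\zeta=X^*u_k$. Applying $X\mapsto Z$ in every block therefore defines a routing $\mathcal A$.

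*Local coherence.* We have $\|\xi\|^2+\|\zeta\|^2\le8\|X\|_F^2$. So when $X$ is a block of $\varepsilon$, the covariance of $(\xi,\zeta)$ is at most $8I$. It follows that

$$\nu_{ij}\le4\sqrt{\max\{n_k,n_l\}}\;Q_{ij}. \tag{15}$$

*Spectral parameters.* Since $p_{ij}\le1$, condition (7) gives $Q_{ij}\le1/d_{kl}\le\max\{n_k,n_l\}^{-1/2}$. The row sums of $Q$ are $\sqrt{n_l/n_k}$ and its column sums are $\sqrt{n_k/n_l}$. Hence

$$n_k\sum_jQ_{ij}^2\le\sqrt{\min\{n_k,n_l\}},\qquad n_l\sum_iQ_{ij}^2\le\sqrt{\min\{n_k,n_l\}}. \tag{16}$$

Consequently $\|Z\|_F^2\le2\sqrt n(\|\xi\|^2+\|\zeta\|^2)\le16\sqrt n\|X\|_F^2$, and so $\|\mathcal B\|\le5n^{1/4}$.

Let $X$ again be a block of $\varepsilon$, and let $\circ$ denote the entrywise product. Then

$$\mathbb EZZ^*\preceq2n_k\operatorname{Cov}(\xi)\circ(QQ^*)+2n_l\,Q\,\mathbb E[\operatorname{diag}(\zeta)^2]\,Q^*.$$

By the Schur product theorem and (16), the first term is at most $16n_k\,I\circ(QQ^*)\preceq16\sqrt{n_l}\,I$. The second is at most $16n_lI$, since $\|Q\|=1$. Thus $\mathbb EZZ^*\preceq32n_lI$.

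Different blocks are independent and centered, so summing over $l$ gives $\mathbb E(\mathcal A\varepsilon)(\mathcal A\varepsilon)^*\preceq32nI$. The transposed bound follows in the same way. Therefore $\sigma\le(1+\sqrt{32})\sqrt n$, and

$$\tau\le7\sqrt n+5n^{1/4}\log^{3/2}n\le C\sqrt n.$$

With $\theta=1/2$ and $\lambda=c/\sqrt n$, condition (4) now follows from (7) and (15). ∎

### B.2 Necessity

Take $Y$ from Corollary 3. Since $Y-UV^*\in T^\perp$,

$$1=u_k^*Y^{kk}u_k\le\frac{60}{\sqrt n}\,d_{kk}\,u_k^*Q^{kk}u_k=\frac{60\,d_{kk}}{\sqrt n}.$$

This proves the second condition in (7).

For the first, fix a row $i$ in cluster $k$. Let $H_{ij}=-1$ for $j$ in cluster $l$, and let all other entries of $H$ vanish. Then $H\in T$ and $\langle UV^*,H\rangle\le0$. By (9),

$$F_0(H)\le\sum_j\varepsilon_{ij}+2\sum_j\delta_{ij},$$

where the sums run over cluster $l$.

Put $m=\sum_jp_{ij}=d_{kl}\sqrt{n_l/n_k}$, so that $m\le n_l/60$. With probability at least $1/2$, we have $\sum_j\delta_{ij}\le2m$. The standard binomial lower bound states that

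$$\mathbb P\Big(\sum_j\varepsilon_{ij}<-t\Big)\ge c\exp(-Ct^2/n_l)\qquad\text{for }0\le t\le n_l/4.$$

Take $t=4m$ and use the independence of $\varepsilon$ and $\delta$. This gives

$$n^{-10}\ge\mathbb P(F_0(H)<0)\ge c\exp(-Cd_{kl}^2/n_k).$$

For large $n$, it follows that $d_{kl}^2\ge c\,n_k\log n$. Using a column in place of a row gives $d_{kl}^2\ge c\,n_l\log n$. ∎

## C Proofs of Key Properties

### C.1 Proof of Lemma 1

The subdifferential of the nuclear norm at $L$ is $\mathcal Y_0$. Hence the directional derivative of $\Phi$ at $L$ in direction $H$ is

$$\lambda F_0(H)=\lambda F_\theta(H)+\theta\|\mathcal P_{T^\perp}H\|_*.$$

By convexity, this is a lower bound for $\Phi(L+H)-\Phi(L)$, which proves both sufficiency claims. Conversely, apply (3) to $tH$, divide by $t$, and let $t\downarrow0$ to get $F_\theta(H)\ge0$. ∎

### C.2 Proof of Lemma 2

Let $\varepsilon$ be independent of $s$. Symmetrization bounds the left side by

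$$2^q\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{i,j}\varepsilon_{ij}\varphi(s_{ij},H_{ij})\Big|^q.$$

The contraction principle [22, Theorem 4.12] states that, for $1$-Lipschitz functions $\psi_{ij}$ with $\psi_{ij}(0)=0$,

$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{i,j}\varepsilon_{ij}\psi_{ij}(H_{ij})\Big|^q\le2^q\,\mathbb E\sup_{H\in\mathcal H}|\langle\varepsilon,H\rangle|^q.$$

Apply it conditionally on $s$, with $\psi_{ij}=\varphi(s_{ij},\cdot)$. ∎

### C.3 Proof of Lemma 3

For a unit vector $x$,

$$\mathbb E\|(\mathcal B\varepsilon)x\|^2=\sum_i\|\mathcal B^*(e_ix^*)\|_F^2\le n\|\mathcal B\|^2,$$

and likewise for the transpose. Thus $\sigma\le\sqrt n\|\mathcal B\|$. The bound on $\tau$ follows because $\log^{3/2}n\le C\sqrt n$.

Khintchine's inequality gives $\mathbb E|[\mathcal A\varepsilon]_{ij}|^q\le(\sqrt q\,\nu_{ij})^q$. Summing over the entries and using $n^{2/q}=e^{1/5}$ proves the first moment bound.

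For the second, let $G$ have independent standard Gaussian entries. Conditioning on their signs and applying Jensen's inequality gives

$$(\mathbb E\|\mathcal B\varepsilon\|^q)^{1/q}\le\sqrt{\pi/2}\,(\mathbb E\|\mathcal BG\|^q)^{1/q}.$$

We use two published bounds for a centered Gaussian $n\times n$ matrix $X$. Let $\sigma(X)^2=\max\{\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\}$, and let $v(X)^2$ be the norm of the covariance matrix of its entries. The noncommutative Khintchine inequality and its refinement in [23, (1.2), (1.11) and Remark 2.6] give

$$\mathbb E\|X\|\le C\sigma(X)\sqrt{\log n},\qquad\mathbb E\|X\|\le C\big(\sigma(X)+v(X)\log^{3/2}n\big).$$

For $X=\mathcal BG$, we have $\sigma(X)=\sigma$ and $v(X)=\|\mathcal B\|$. Hence $\mathbb E\|\mathcal BG\|\le C\tau$.

Finally, the map $G\mapsto\|\mathcal BG\|$ is Lipschitz in the Frobenius norm, with constant

$$\sup_{\|x\|=\|y\|=1}\|\mathcal B^*(xy^*)\|_F\le\min\{\sigma,\|\mathcal B\|\}\le\frac{\tau}{\sqrt{\log n}}.$$

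Gaussian concentration yields $(\mathbb E\|\mathcal BG\|^q)^{1/q}\le C\tau+C\sqrt q\,\tau/\sqrt{\log n}\le C\tau$. ∎
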